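\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage,hyperref}
\newcommand{\one}{\mathds{1}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{How much can the reject option improve the regression rate?\\ Minimax bounds for every rejection rate and application to $k$NN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reject option is normally used to avoid noisy inputs. We ask whether it also makes the regression function easier to estimate on the accepted inputs.
Let $n$ be the sample size, $\varepsilon$ the allowed rejection rate, and $\ell=1+\min\{\log\frac1{1-\varepsilon},\log n\}$.
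For Lipschitz regression functions, we prove that the minimax squared error on accepted inputs is of order $(n\ell)^{-2/(d+2)}$ in dimension $d\ge3$ and $n^{-2/3}\ell^{-1/3}$ in dimension one, uniformly in $\varepsilon\in(0,1)$. In dimension two it is $(n\ell)^{-1/2}$ times a factor between $\log^{1/2}(e\ell)$ and $\log^{3/2}(e\ell)$. For H\"older exponents below one, our bounds match in every dimension.
The classical rate can therefore be beaten by rejection, even when the noise level is constant, but only logarithmically.
The upper bound is attained by an explicit combination of $k$NN estimators which favors the inputs where these estimators disagree. The $k$NN plug-in rule that thresholds the estimated variance obtains no such gain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor that may abstain has two possible ways to lower its error. It can avoid inputs whose label is noisy, or it can look for inputs where the sample happens to determine the regression function unusually well.
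The theory of {\it regression with reject option} of Denis, Hebiri and Zaoui~\cite{DHZ} is built on the first.
They show that the optimal rule with rejection rate $\varepsilon$ thresholds the conditional variance, and they bound the excess risk of a $k$-Nearest-Neighbors ($k$NN) plug-in version of it.
Their bound contains the usual rate $n^{-2/(d+2)}$ for estimating a Lipschitz function~\cite{Stone}, which they describe as the best one can expect with rejection.
They give no lower bound, and the usual one does not apply, since the predictor chooses where it is evaluated after seeing the labels.

In this paper, we determine what the second way is worth.
Section~\ref{sec:frame} isolates the part of the error that comes from estimating the regression function, and describes a mechanism by which rejection reduces it.
In Section~\ref{sec:knn} we apply this mechanism to nested $k$NN estimators. The resulting predictor improves on the classical rate by a power of $\log\frac1{1-\varepsilon}$, until this quantity reaches the order of $\log n$.
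Section~\ref{sec:lower} shows that no procedure does better, apart from an iterated logarithm for Lipschitz functions in the plane, and that the plug-in rule of~\cite{DHZ} misses the gain.
Thus the expectation of~\cite{DHZ} is correct for every fixed $\varepsilon$ and fails whenever $\varepsilon\to1$.
The proofs are in the supplementary material.

Other work on rejection in regression treats pointwise tracking of the best function in a class~\cite{WE}, tests on the conditional variance~\cite{NFP}, and consistency under a fixed rejection cost~\cite{Li}.
The closest minimax lower bounds concern classification with bounded abstention~\cite{SGJ} and set-valued classification~\cite{CDH}, where the budget is a constant. We know of no earlier result on how the nonparametric regression rate depends on the rejection rate.
Logarithmic gains from choosing when to predict are known for averages of arbitrary sequences~\cite{Drucker,QV}, and an effective sample size $n\log n$ appears, for other reasons, in the estimation of norms~\cite{LNS}.
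Our procedure borrows the Gaussian post-selection filter used by Fiur\'a\v{s}ek and Cerf~\cite{FC} to emulate noiseless amplification in quantum optics; see also~\cite{Gendra} on abstention in quantum metrology. What we add is its use across scales, where it lowers bias and variance together.
Our lower bound combines the van Trees argument~\cite{GL} with a bound on selected statistics in the manner of~\cite{RZ}. Parametric Cram\'er--Rao bounds after selection appear in~\cite{RT}.

\section{Regression error under a reject option}
\label{sec:frame}

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have feature distribution $\PP_X$, regression function $f^*(x)=\E[Y|X=x]$ and conditional variance $\sigma^2(x)$. We observe $n$ independent copies $(X_i,Y_i)$, and call $X_1,\dots,X_n$ the design. The Euclidean norm is written $\|\cdot\|$.

\subsection{Predictor with bounded rejection rate}

As in~\cite{DHZ}, a predictor with reject option is a map $\Gamma_f(x,\zeta)\in\{\emptyset,\{f(x)\}\}$, where $\zeta$ is an independent uniform variable on $[0,1]$. Its rejection rate and its error are
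\[
r(\Gamma_f)=\PP\left(|\Gamma_f(X,\zeta)|=0\right),\qquad
\Err(\Gamma_f)=\E\left[(Y-f(X))^2\;\middle|\;|\Gamma_f(X,\zeta)|=1\right].
\]
We study its {\it regression error}
\[
\LL(\Gamma_f)=\E\left[(f(X)-f^*(X))^2\;\middle|\;|\Gamma_f(X,\zeta)|=1\right],
\]
with $\LL=0$ if $r=1$. For a data-driven predictor these quantities are computed given the data, so they are random.

Let $\Err^*_\varepsilon$ be the infimum of $\Err$ over predictors with $r\le\varepsilon$. The difference $\Err(\Gamma_f)-\LL(\Gamma_f)$ is the error of the predictor that accepts the same inputs as $\Gamma_f$ and outputs $f^*$. Hence, if $r(\Gamma_f)\le\varepsilon$,
\begin{equation}
\label{eq:excess}
\Err(\Gamma_f)-\Err^*_\varepsilon\ \ge\ \LL(\Gamma_f),\qquad\text{with equality when $\sigma^2$ is constant.}
\end{equation}
Also, $(1-r(\Gamma_f))\LL(\Gamma_f)$ is the first of the two nonnegative terms of the excess risk $\mathcal E_{\lambda_\varepsilon}(\Gamma_f)$ in~\cite[Proposition~3]{DHZ}.

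\subsection{Rejection as an amplifier}

When $\sigma^2$ is constant, an oracle gains nothing by rejecting. A statistician does, because of the following identity, which underlies~\cite{FC}. For $V\ge1$,
\begin{equation}
\label{eq:tilt}
\exp\left(\frac{(1-1/V)z^2}{2}\right)\exp\left(-\frac{(z-\theta)^2}{2}\right)
=\exp\left(\frac{(V-1)\theta^2}{2}\right)\exp\left(-\frac{(z-V\theta)^2}{2V}\right).
\end{equation}
Reweighting $Z\sim\mathcal N(\theta,1)$ by the first factor thus turns its law into $\mathcal N(V\theta,V)$. The estimator $Z/V$ is then unbiased with variance $1/V$, and the weight does not depend on $\theta$.
To serve as an acceptance probability, the weight must be truncated and normalized. Truncation at $e^\tau$ is harmless once $\tau$ is a large multiple of $V^2\theta^2+V$, and every observation is then accepted with probability at least $e^{-\tau}$.
So we should amplify statistics whose mean is known to be small. Differences of $k$NN estimators are of this kind.

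\section{Application to $k$NN algorithm: rates of convergence}
\label{sec:knn}

\subsection{Assumptions}

Fix $\beta\in(0,1]$ and $L>0$. Let $\mathcal H(\beta,L)$ be the set of functions such that $|f(x)-f(x')|\le L\|x-x'\|^\beta$ for all $x,x'$.
\begin{assumption}
\label{ass:reg}
$f^*\in\mathcal H(\beta,L)$ and $\sigma^2\in\mathcal H(1,L)$.
\end{assumption}
\begin{assumption}[Strong density~\cite{AT}]
\label{ass:dens}
$\PP_X$ is supported on a compact set $\CC$, on which it has a Lebesgue density with values in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$. There are $c_0,r_0>0$ such that $\CC$ occupies at least a fraction $c_0$ of the volume of every ball centered in $\CC$ of radius at most $r_0$.
\end{assumption}
\begin{assumption}
\label{ass:mom}
$\E[(Y-f^*(X))^4\,|\,X]\le K$ almost surely.
\end{assumption}
For $\beta=1$ these conditions cover both noise models of~\cite{DHZ}, bounded and Gaussian.
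Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $d$, $\CC$ and the parameters in the assumptions. They never depend on $n$ or $\varepsilon$. We set
\[
\ell=1+\min\left\{\log\frac1{1-\varepsilon},\ \log n\right\},\qquad
\psi_n(\varepsilon)=
\begin{cases}
n^{-\frac{2\beta}{2\beta+d}}\;\ell^{-\frac{\min(2\beta,d)}{2\beta+d}} & \text{if } d\ne2\beta,\\[2pt]
(n\ell)^{-1/2}\log^{3/2}(e\ell) & \text{if } d=2\beta .
\end{cases}
\]

\subsection{Amplified $k$NN predictor with reject option}
\label{subsec:pred}

Let $\gamma=2\beta/d$ and let $k_*=n^{\gamma/(1+\gamma)}$ be the usual number of neighbors, so that the classical rate is $1/k_*$. Define
\[
\tau=\min\left\{\log\frac1{1-\varepsilon},\ \frac{\log k_*}{10}\right\},\qquad
m=\begin{cases}
c_*\,\tau^{\min(1,\gamma)/(1+\gamma)} & \text{if }\gamma\ne1,\\
c_*\,\tau^{1/2}\log^{-3/2}(e+\tau) & \text{if }\gamma=1,
\end{cases}
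\]
where $c_*\in(0,1]$ is a small constant fixed in the proof. The number $m$ is the factor we aim to gain.
If $m<2$, we let $\tilde\Gamma_\varepsilon$ be the $\lceil k_*\rceil$NN estimator without rejection. Otherwise we put
\[
J=\left\lceil\log_2 m^{1+1/\gamma}\right\rceil,\qquad k_j=2^j\left\lceil k_*m^{-1/\gamma}\right\rceil\quad(0\le j\le J),
\]
and, for $1\le j\le J$,
\[
V_j=\frac{k_J}{k_j\,\omega_j}\ge1,\qquad
\omega_j=\begin{cases}
2^{-(J-j)(\gamma-1)/4} & \text{if }\gamma>1,\\
1/J & \text{if }\gamma=1,\\
2^{-j(1-\gamma)/4} & \text{if }\gamma<1 .
\end{cases}
\]
To keep the variance away from zero, we add an independent $\mathcal N(0,1)$ variable to each label. Let $Y'_{(i)}(x)$ be the perturbed label of the $i$th nearest neighbor $X_{(i)}(x)$ of $x$, with ties broken by index, and let
\[
\hat f_j(x)=\frac1{k_j}\sum_{i=1}^{k_j}Y'_{(i)}(x),\qquad D_j=\hat f_{j-1}-\hat f_j,\qquad
\hat s^2(x)=\frac1{k_J}\sum_{i=1}^{k_J}\left(Y'_{(i)}(x)-\hat f_J(x)\right)^2 .
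\]
The prediction, the score and the weight are
\[
\tilde f=\hat f_J+\sum_{j=1}^J\frac{D_j}{V_j},\qquad
\hat q=\frac1{2\hat s^2}\sum_{j=1}^J\left(1-\frac1{V_j}\right)k_jD_j^2,\qquad
W=\begin{cases}e^{\hat q}&\text{if }\hat q\le\tau,\\ 1&\text{otherwise.}\end{cases}
\]
The {\it amplified $k$NN predictor} is
\[
\tilde\Gamma_\varepsilon(x,\zeta)=\begin{cases}\{\tilde f(x)\}&\text{if }\zeta\le e^{-\tau}W(x),\\ \emptyset&\text{otherwise.}\end{cases}
\]

\subsection{Rates of convergence}

\begin{theorem}
\label{thm:upper}
Grant Assumptions~\ref{ass:reg}--\ref{ass:mom}. For all $n\ge n_0$ and $\varepsilon\in(0,1)$, we have $r(\tilde\Gamma_\varepsilon)\le\varepsilon$ whatever the sample, and
\[
\E\left[\LL(\tilde\Gamma_\varepsilon)\right]\le C\,\psi_n(\varepsilon).
\]
\end{theorem}

Given acceptance, $\tilde f$ has the bias of the smallest neighborhood and, up to a constant, the variance of the largest one. The cost of amplification is concentrated on the large neighborhoods when $d<2\beta$ and on the small ones when $d>2\beta$. When $d=2\beta$ all scales contribute equally. This explains the form of $\psi_n$.

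The rule uses neither unlabeled data nor knowledge of $\sigma^2$. Below the truncation level, it is {\it more} likely to predict when the $k$NN estimators disagree more. Multiplying the acceptance probability by a constant in $(0,1)$ leaves $\LL$ unchanged, so unlabeled data may be used to bring the rejection rate close to $\varepsilon$ if desired.

\section{Lower bounds}
\label{sec:lower}

In this section we fix $\PP_X$ satisfying Assumption~\ref{ass:dens} and a measurable function $\sigma\ge\sigma_{\min}>0$, and we consider the model
\begin{equation}
\label{eq:gauss}
Y=f^*(X)+\sigma(X)\xi,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }X .
\end{equation}
Constants may now depend on $\sigma_{\min}$ as well.

\subsection{Arbitrary predictors with reject option}

The procedures below may know $\PP_X$ and $\sigma$, and may use unlabeled data and external randomness.
Let $\underline\psi_n=\psi_n$, except that $\underline\psi_n=\psi_n/\log(e\ell)$ when $(\beta,d)=(1,2)$.

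\begin{theorem}
\label{thm:lower}
Let $n\ge n_0$ and $\varepsilon\in(0,1)$. In model~\eqref{eq:gauss}, let $\hat\Gamma$ be any procedure such that $\PP(r(\hat\Gamma)\le\varepsilon)\ge1/2$ for every $f^*\in\mathcal H(\beta,L)$. Then
\[
\sup_{f^*\in\mathcal H(\beta,L)}\E\left[\LL(\hat\Gamma)\one_{\{r(\hat\Gamma)\le\varepsilon\}}\right]\ge c\,\underline\psi_n(\varepsilon).
\]
Moreover, for any estimator $\hat f$ and any data-driven point $\hat X\in\CC$,
\[
\sup_{f^*\in\mathcal H(\beta,L)}\E\left[(\hat f(\hat X)-f^*(\hat X))^2\right]\ge c\,\underline\psi_n(1-1/n).
\]
\end{theorem}

We note three consequences.
First, if $(\beta,d)\ne(1,2)$, then $\psi_n(\varepsilon)$ is the minimax regression error, uniformly in $\varepsilon$. By~\eqref{eq:excess}, when $\sigma$ is constant it is also the minimax excess error:
\[
\inf_{\hat\Gamma:\ r(\hat\Gamma)\le\varepsilon}\ \ \sup_{f^*\in\mathcal H(\beta,L)}\left(\E[\Err(\hat\Gamma)]-\Err^*_\varepsilon\right)\asymp\psi_n(\varepsilon).
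\]
Second, for fixed $\varepsilon$, the term $n^{-2/(d+2)}$ in~\cite[Theorem~2]{DHZ} cannot be improved by any procedure whose rejection rate converges to $\varepsilon$ in probability, uniformly in $f^*$. To see this, apply Theorem~\ref{thm:lower} at level $(1+\varepsilon)/2$, with $\PP_X$ uniform on $[0,1]^d$ and $\sigma^2(x)=1+x_1$, which meet all their assumptions.
Third, for $\beta=1$ and $d\ge3$, a statistician who may name a single point can estimate $f^*$ there with squared error $(n\log n)^{-2/(d+2)}$, and no better. It suffices to draw points from $\PP_X$ until $\tilde\Gamma_{1-1/n}$ accepts one.

\subsection{Plug-in $\varepsilon$-predictor}

The predictor $\hat\Gamma_\varepsilon$ of~\cite[Section~4.2]{DHZ} outputs the $k$NN estimator $\hat f$ with $k\propto n^{2/(d+2)}$. Its score $\bar\sigma^2(x,\zeta)$ is the average of $(Y_i-\hat f(X_i))^2$ over the $k$ nearest neighbors of $x$, plus a small positive multiple of $\zeta$. It accepts when the score is below the empirical $(1-\varepsilon)$-quantile computed on $N$ unlabeled points.

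\begin{proposition}
\label{prop:plugin}
In model~\eqref{eq:gauss}, for every $f^*$ and every $\varepsilon\in(0,1)$,
\[
\liminf_{n,N\to\infty}\ k\,\E\left[\LL(\hat\Gamma_\varepsilon)\right]\ge c ,
\]
where $c>0$ depends neither on $f^*$ nor on $\varepsilon$.
\end{proposition}
The regression error of the plug-in rule therefore exceeds the minimax one by a factor that tends to infinity as $\varepsilon\to1$.

\section{Conclusion}

Rejection makes the regression function easier to estimate, by a power of $\ell$ that we have determined for all $d$ and all $\beta\le1$. For Lipschitz functions in dimension at least three, it is equivalent to multiplying the sample size by $\ell$.
Two questions remain. For $(\beta,d)=(1,2)$, our bounds show that a factor beyond $(n\ell)^{-1/2}$ is needed, but they differ by $\log(e\ell)=O(\log\log n)$.
Also, when $\sigma^2$ is not constant, $\Err$ contains the average of $\sigma^2$ over the accepted inputs, which $\tilde\Gamma_\varepsilon$ does not try to reduce. We have not studied how to share the budget between the two goals.

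\section*{Broader impact}

The results are theoretical. They suggest caution with high rejection rates: in the worst case, the accuracy gained through the estimation of $f^*$ is very small compared with the number of predictions given up.

\begin{thebibliography}{99}
\bibitem{AT} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. {\it Ann. Statist.}, 35, 2007.
\bibitem{CDH} E. Chzhen, C. Denis and M. Hebiri. Minimax semi-supervised confidence sets for multi-class classification. arXiv:1904.12527, 2019.
\bibitem{DHZ} C. Denis, M. Hebiri and A. Zaoui. Regression with reject option and application to $k$NN. {\it NeurIPS}, 2020. Numbering refers to arXiv:2006.16597.
\bibitem{Drucker} A. Drucker. High-confidence predictions under adversarial uncertainty. {\it ACM Trans. Comput. Theory}, 5, 2013.
\bibitem{FC} J. Fiur\'a\v{s}ek and N. J. Cerf. Virtual noiseless amplification and Gaussian post-selection in continuous-variable quantum key distribution. arXiv:1205.6933, 2012.
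\bibitem{Gendra} B. Gendra, E. Ronco-Bonvehi, J. Calsamiglia, R. Mu\~noz-Tapia and E. Bagan. Quantum metrology assisted by abstention. {\it Phys. Rev. Lett.}, 110, 2013.
\bibitem{GL} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli}, 1, 1995.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields}, 113, 1999.
\bibitem{Li} X. Li, S. Liu, C. Sun and H. Wang. When no-rejection learning is consistent for regression with rejection. {\it AISTATS}, 2024.
\bibitem{NFP} F. Noskov, A. Fishkov and M. Panov. Selective nonparametric regression via testing. arXiv:2309.16412, 2023.
\bibitem{QV} M. Qiao and G. Valiant. A theory of selective prediction. {\it COLT}, 2019.
\bibitem{Raic} M. Rai\v{c}. A multivariate Berry--Esseen theorem with explicit constants. {\it Bernoulli}, 25, 2019.
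\bibitem{RT} T. Routtenberg and L. Tong. Estimation after parameter selection: performance analysis and estimation methods. arXiv:1503.02045, 2015.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. {\it AISTATS}, 2016.
\bibitem{SGJ} S. Shekhar, M. Ghavamzadeh and T. Javidi. Binary classification with bounded abstention rate. arXiv:1905.09561, 2019.
\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist.}, 10, 1982.
\bibitem{WE} Y. Wiener and R. El-Yaniv. Pointwise tracking the optimal regression function. {\it NeurIPS}, 2012.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary material}

Sections~\ref{app:upper}, \ref{app:lower} and~\ref{app:plugin} prove Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Proposition~\ref{prop:plugin}. Section~\ref{app:tools} collects two standard tools. We take $n$ large throughout, and all statements about large $n$ in Sections~\ref{app:upper} and~\ref{app:lower} are uniform in $\varepsilon$.

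\section{Proof of the rates of convergence: Theorem~\ref{thm:upper}}
\label{app:upper}

Note that $1+\tau\asymp\ell$ and $(k_*/n)^\gamma=1/k_*$.
If $m<2$, then $\ell\le C$ and $\psi_n(\varepsilon)\asymp1/k_*$. The $\lceil k_*\rceil$NN estimator has variance at most $C/k_*$ and, by Lemma~\ref{lem:design}, expected squared bias at most $C/k_*$. This settles that case.

Assume now $m\ge2$, so that $\tau\ge m^2\ge4$. Since $1\le W\le e^\tau$, every input is accepted with probability $e^{-\tau}W\ge1-\varepsilon$, which proves the claim on $r$. With $\Delta=\tilde f-f^*$,
\[
\LL(\tilde\Gamma_\varepsilon)=\frac{M_2}{M_0},\qquad M_2=\int W\Delta^2\,{\rm d}\PP_X,\qquad M_0=\int W\,{\rm d}\PP_X\ge1 .
\]
As $\psi_n(\varepsilon)\asymp1/(mk_*)$, we must show that $\E[M_2/M_0]\le C/(mk_*)$.
We write $\tilde O(t)$ for a quantity bounded by $C(\log n)^Ct$. By construction,
\begin{equation}
\label{eq:ks}
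k_*m^{-1/\gamma}\le k_0\le2k_*m^{-1/\gamma},\qquad mk_*\le k_J\le4mk_*,\qquad J\le C\log(e+\tau),\qquad e^\tau\le k_*^{1/10}.
\end{equation}

Let $\Omega$ be the event that, for all $x\in\CC$ and $0\le j\le J$, the $k_j$ nearest neighbors of $x$ lie within $C_1(k_j/n)^{1/d}$ of $x$. By Lemma~\ref{lem:design}, $\PP(\Omega^c)$ decays faster than any power of $n$. For any design, the conditional expectation of $M_2$ is at most $Ce^\tau(J+1)^2$, so $\Omega^c$ contributes a negligible amount.
{\it From now on we fix a design in $\Omega$, and all expectations are conditional on it.}
Put $\rho=C_1(k_J/n)^{1/d}$, so that $\rho\le\rho^\beta=\tilde O(k_*^{-1/2})$.

\medskip
\noindent{$\bullet$ \bf Step 1.} Cost of the amplification.
Let $b_j^2=k_j(k_j/n)^\gamma=(k_j/k_*)^{1+\gamma}$. We claim that, with $C$ independent of $c_*$,
\begin{equation}
\label{eq:cost}
\sum_{j=1}^J\omega_j\le C,\qquad V_jb_j^2\ge1,\qquad\sum_{j=1}^JV_j^2b_j^2\le Cc_*\tau .
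\end{equation}
The first bound is clear. By~\eqref{eq:ks}, $V_jb_j^2\ge(k_J/k_*)(k_0/k_*)^\gamma\ge1$. Again by~\eqref{eq:ks},
\[
V_j^2b_j^2\le16\,m^2\omega_j^{-2}\left(\frac{k_j}{k_*}\right)^{\gamma-1}\le
\begin{cases}
Cm^{1+\gamma}\,2^{-(J-j)(\gamma-1)/2} & \text{if }\gamma>1,\\
Cm^2J^2 & \text{if }\gamma=1,\\
Cm^{1+1/\gamma}\,2^{-j(1-\gamma)/2} & \text{if }\gamma<1 .
\end{cases}
\]
Summing over $j$ and using the definition of $m$ gives the third bound.

\medskip
\noindent{$\bullet$ \bf Step 2.} Gaussian approximation.
Fix $x\in\CC$ and drop it from the notation. Let $s^2=1+\sigma^2(x)\in[1,C]$. The variables $\eta_i=Y'_{(i)}-f^*(X_{(i)})$, $i\le k_J$, are independent and centered, with $\E\eta_i^4\le C$ and $|\E\eta_i^2-s^2|\le L\rho$. Define
\[
U_0=\frac1{s\sqrt{k_J}}\sum_{i\le k_J}\eta_i,\qquad
U_j=\frac1{s\sqrt{k_j}}\Bigg(\sum_{i\le k_{j-1}}\eta_i-\sum_{k_{j-1}<i\le k_j}\eta_i\Bigg)\quad(1\le j\le J).
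\]
Let $B_j=\E\hat f_j-f^*(x)$, so that $B_j^2\le C(k_j/n)^\gamma$. Since $k_j=2k_{j-1}$,
\[
Z_j:=\frac{\sqrt{k_j}\,D_j}{s}=\theta_j+U_j,\qquad\theta_j=\frac{\sqrt{k_j}\,(B_{j-1}-B_j)}{s},\qquad\theta_j^2\le Cb_j^2 .
\]
Both
\begin{equation}
\label{eq:delta}
q:=\frac12\sum_{j=1}^J\left(1-\frac1{V_j}\right)Z_j^2\qquad\text{and}\qquad
\Delta=B_J+\frac{sU_0}{\sqrt{k_J}}+\sum_{j=1}^J\frac{sZ_j}{V_j\sqrt{k_j}}
\end{equation}
are functions of $U=(U_0,\dots,U_J)$. The first is convex and the second is affine.
We write $\PP_0$ and $\E_0$ when $U$ is replaced by a standard Gaussian vector. The fourth moments of the $U_j$ are bounded under both laws, so
\begin{equation}
\label{eq:four}
\E\Delta^4=\tilde O(k_*^{-2}).
\end{equation}

We have $U=\sum_iv_i\eta_i/s$ for deterministic vectors $v_i\in\mathbb R^{J+1}$. The coefficient vectors of $U_0,\dots,U_J$ are orthonormal, so $\sum_iv_iv_i^\top=I$. Also $\|v_i\|^2\le1/k_J+\sum_{j\ge1}1/k_j=1/k_0$.
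It follows that $\sum_i\|v_i\|^3\le(J+1)k_0^{-1/2}$, and that the covariance $\Sigma$ of $U$ satisfies $\|\Sigma-I\|_{\rm op}\le L\rho$.
By Pinsker's inequality, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $C\sqrt{J+1}\,\rho$. Applying Lemma~\ref{lem:BE} to $\Sigma^{-1/2}U$, we get
\begin{equation}
\label{eq:BE}
\delta_n:=\sup_{A\text{ convex}}|\PP(U\in A)-\PP_0(U\in A)|=\tilde O(k_*^{-1/2}).
\end{equation}

\medskip
\noindent{$\bullet$ \bf Step 3.} The Gaussian computation.
Let $\mathcal Z=\E_0e^q\in[1,\infty)$, and consider the law with density $e^q/\mathcal Z$ with respect to $\PP_0$. By~\eqref{eq:tilt}, under this law $U_0,Z_1,\dots,Z_J$ are independent, with $U_0\sim\mathcal N(0,1)$ and $Z_j\sim\mathcal N(V_j\theta_j,V_j)$.
By~\eqref{eq:delta}, $\Delta$ then has mean $B_J+\sum_j(B_{j-1}-B_j)=B_0$ and variance
\[
\frac{s^2}{k_J}+\sum_{j=1}^J\frac{s^2}{V_jk_j}=\frac{s^2}{k_J}\Bigg(1+\sum_{j=1}^J\omega_j\Bigg).
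\]
By~\eqref{eq:ks} and~\eqref{eq:cost}, both $B_0^2$ and this variance are at most $C/(mk_*)$.
Under the same law, the mean of $q$ is at most $\frac12\sum_j(V_j^2\theta_j^2+V_j)\le Cc_*\tau$, by~\eqref{eq:cost}. We fix $c_*$ so that this is at most $\tau/4$. With Markov's inequality, we have shown that
\begin{equation}
\label{eq:gaussbounds}
\E_0\left[e^q\Delta^2\right]\le\frac{C\mathcal Z}{mk_*},\qquad\E_0\left[e^q\one_{\{q\le\tau/2\}}\right]\ge\frac{\mathcal Z}2 .
\end{equation}

\medskip
\noindent{$\bullet$ \bf Step 4.} Back to the actual weight.
The statistic $\hat s^2$ is the empirical variance of the variables $\eta_i+f^*(X_{(i)})-f^*(x)$, $i\le k_J$. Expanding it gives $\E|\hat s^2-s^2|\le C(k_J^{-1/2}+\rho^\beta)$.
Hence the event $F=\{|\hat s^2-s^2|\le1/(2\tau)\}$ satisfies $\PP(F^c)=\tilde O(k_*^{-1/2})$.
On $F$ we have $|\hat q-q|\le q/\tau$, because $\hat q=qs^2/\hat s^2$ and $\hat s^2\ge1/2$.
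So, on $F$, $\hat q\le\tau$ implies $q\le2\tau$ and then $\hat q\le q+2$, while $q\le\tau/2$ implies $q-1\le\hat q\le\tau$. Therefore
\begin{equation}
\label{eq:sandwich}
e^{-1}e^q\one_{\{q\le\tau/2\}}\le W\le e^2e^{\min(q,\tau)}\qquad\text{on }F .
\end{equation}

For the left-hand side, write
\[
e^q\one_{\{q\le\tau/2\}}=\int_0^{e^{\tau/2}}\left(\one_{\{q\le\tau/2\}}-\one_{\{e^q\le y\}}\right){\rm d}y .
\]
Both sets are convex in $U$, so the expectations of this variable under $\PP$ and $\PP_0$ differ by at most $2e^\tau\delta_n$. From~\eqref{eq:BE}--\eqref{eq:sandwich} and $\mathcal Z\ge1$,
\begin{equation}
\label{eq:EW}
\E W\ge e^{-1}\left(\mathcal Z/2-2e^\tau\delta_n-e^\tau\PP(F^c)\right)\ge\mathcal Z/6 .
\end{equation}
For the right-hand side, let $t=k_*^{-3/4}$ and write
\[
e^{\min(q,\tau)}\min(\Delta^2,t)=\int_0^{e^\tau}\!\!\int_0^t\left(1-\one_{\{e^q\le y\}}\right)\left(1-\one_{\{\Delta^2\le z\}}\right){\rm d}z\,{\rm d}y .
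\]
The two sets and their intersection are convex, so the two expectations differ by at most $3e^\tau t\delta_n$. We use $\Delta^2\le\min(\Delta^2,t)+\Delta^4/t$ on $F$ and the Cauchy--Schwarz inequality on $F^c$. This gives
\[
\E[W\Delta^2]\le e^2\left(\E_0[e^q\Delta^2]+3e^\tau t\delta_n+\frac{e^\tau\E\Delta^4}{t}\right)+e^\tau\sqrt{\E\Delta^4\;\PP(F^c)} .
\]
By~\eqref{eq:four}, \eqref{eq:BE}, \eqref{eq:gaussbounds} and~\eqref{eq:EW}, uniformly in $x\in\CC$,
\begin{equation}
\label{eq:point}
\E[W\Delta^2]\le\frac{C}{mk_*}\,\E W+\tilde O(e^\tau k_*^{-5/4}).
\end{equation}

\medskip
\noindent{$\bullet$ \bf Step 5.} Integration over $x$.
The weights $W(x)$ and $W(x')$ are independent when $\|x-x'\|>2\rho$. Since $k_*/n=k_*^{-1/\gamma}$ and $\gamma\le2$,
\[
{\rm Var}(M_0)\le Ce^{2\tau}\rho^d=\tilde O(e^{2\tau}k_*^{-1/2}).
\]
Also $\E M_2^2=\tilde O(e^{2\tau}k_*^{-2})$ by~\eqref{eq:four}. Using $M_0\ge1$, Chebyshev's inequality, and~\eqref{eq:point} integrated over $x$,
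\[
\E\left[\frac{M_2}{M_0}\right]\le\frac{2\,\E M_2}{\E M_0}+\sqrt{\E M_2^2\;\PP(M_0<\E M_0/2)}\le\frac{C}{mk_*}+\tilde O(e^{2\tau}k_*^{-5/4}).
\]
The last term is $\tilde O(k_*^{-21/20})$, which is negligible because $m\le\log n$. \qed

\section{Proof of the minimax lower bound: Theorem~\ref{thm:lower}}
\label{app:lower}

A fixed prior on each local coefficient would not do, since the predictor could select places where the posterior is pressed against the boundary of its support. We use priors that vanish at the boundary to an order adapted to $\ell$.

\medskip
\noindent{$\bullet$ \bf Step 1.} The prior.
The letter $J$ now denotes the number of scales of the prior. Set $h_j=2^{j-1}h_1$ for $1\le j\le J$, where
\[
(J,h_1)=\begin{cases}
\left(1,\ (\ell/n)^{1/(2\beta+d)}\right) & \text{if }d<2\beta,\\
\left(1+\lfloor\log_2(\ell)/(4d)\rfloor,\ n^{-1/(2d)}\right) & \text{if }d=2\beta,\\
\left(1,\ (n\ell)^{-1/(2\beta+d)}\right) & \text{if }d>2\beta .
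\end{cases}
\]
Let $\kappa=c_1$ if $\beta<1$ and $\kappa=c_1/J$ if $\beta=1$, where $c_1>0$ is a small constant. Put
\[
A_j=\kappa h_j^\beta,\qquad g_j=nA_j^2h_j^d,\qquad\nu_j=4+\sqrt{g_j\ell/J}.
\]
In all cases $cJ/\ell\le g_j\le C\ell/J$. For $d=2\beta$ this follows from $\kappa^2\le g_j\le\kappa^2\sqrt\ell$ and $J\le C\log(e\ell)$. Consequently,
\begin{equation}
\label{eq:nu}
g_j\le C\nu_j,\qquad\sqrt{g_j\ell/J}\le\nu_j\le C\sqrt{g_j\ell/J}.
\end{equation}
For $a=(j,z)$ with $z\in\mathbb Z^d$, let $\phi_a(x)=A_j(1-\|x/h_j-z\|_\infty)_+$. We keep the finitely many indices for which $\phi_a$ does not vanish identically on $\CC$. Let
\[
f^*=f_u=\sum_au_a\phi_a,
\]
where the $u_a$ are independent and $u_{(j,z)}$ has density proportional to $\cos^{\nu_j}$ on $(-\pi/2,\pi/2)$.

At most $2^d$ functions of each scale are nonzero at a given point. So, with $t=\|x-x'\|$,
\[
|f_u(x)-f_u(x')|\le2^d\pi\kappa\sum_{j=1}^Jh_j^\beta\min(1,t/h_j).
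\]
The sum is at most $Ct^\beta$ if $\beta<1$, being made of two geometric series, and at most $Jt$ if $\beta=1$. We fix $c_1$ so that $f_u\in\mathcal H(\beta,L)$ for all $u$.
From now on, probabilities include the draw of $u$.

For $x\in\CC$, let $a_j(x)=(j,\lfloor x/h_j+1/2\rfloor)$, with coordinatewise rounding. Then $\phi_{a_j(x)}(x)\ge A_j/2$. The sequence $(a_j(x))_{j\le J}$ is constant on the cells of a grid of mesh $h_1/2$, so it takes at most $Ch_1^{-d}\le Cn$ values on $\CC$.

\medskip
\noindent{$\bullet$ \bf Step 2.} Size of the selected scores.
Define the likelihood scores and the information matrix
\[
S_a=\sum_{i=1}^n\frac{\phi_a(X_i)(Y_i-f_u(X_i))}{\sigma^2(X_i)},\qquad G_{ab}=\sum_{i=1}^n\frac{\phi_a(X_i)\phi_b(X_i)}{\sigma^2(X_i)} .
\]
Given the design, $(S_a)$ is a centered Gaussian vector with covariance $G$.
Let $\Omega$ be the event that the support of each $\phi_{(j,z)}$ contains at most $C_2nh_j^d$ design points. Since $nh_1^d\ge n^c$, Lemma~\ref{lem:design} gives $\PP(\Omega)\ge3/4$. On $\Omega$, if $a$ and $b$ have scales $j$ and $j'$,
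\[
0\le G_{ab}\le CnA_jA_{j'}\min(h_j,h_{j'})^d=C\sqrt{g_jg_{j'}}\;2^{-d|j-j'|/2}.
\]
Hence, on $\Omega$, for all $x\in\CC$ and $w\in\mathbb R^J$,
\begin{equation}
\label{eq:gram}
\sum_{j,j'}w_jw_{j'}G_{a_j(x)a_{j'}(x)}\le C_3\sum_jw_j^2g_j .
\end{equation}
Thus $R(x)=\sum_jS_{a_j(x)}^2/g_j$ is the squared norm of a Gaussian vector with covariance at most $C_3I$, and
\[
\E\left[\one_\Omega\,e^{R(x)/(4C_3)}\right]\le2^{J/2}.
\]

Let $\hat f$ be the prediction function of $\hat\Gamma$, and let $E=\Omega\cap\{r(\hat\Gamma)\le\varepsilon\}$, so that $\PP(E)\ge1/4$. On $E$, draw $\hat X$ from the law of $X$ given acceptance by $\hat\Gamma$; off $E$, let it be a fixed point of $\CC$. Then
\begin{equation}
\label{eq:reduce}
\E\left[\one_E(\hat f-f_u)^2(\hat X)\right]=\E\left[\one_E\LL(\hat\Gamma)\right]\le\sup_{f^*\in\mathcal H(\beta,L)}\E\left[\LL(\hat\Gamma)\one_{\{r(\hat\Gamma)\le\varepsilon\}}\right].
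\end{equation}
We bound $\E[\one_Ee^{R(\hat X)/(4C_3)}]$ in two ways. On $E$, the conditional density of $\hat X$ with respect to $\PP_X$ is at most $1/(1-\varepsilon)$, which gives the bound $2^{J/2}/(1-\varepsilon)$. Summing over the possible values of $(a_j(x))_{j\le J}$ gives the bound $Cn2^{J/2}$.
Write $\E'=\E[\,\cdot\,|E]$. Jensen's inequality and $J\le C\ell$ yield
\begin{equation}
\label{eq:R}
\E'R(\hat X)\le C_4\ell .
\end{equation}
For the second claim of the theorem, we use the given point $\hat X$ and take $E=\Omega$. The second bound alone then proves~\eqref{eq:R} with $\ell=\log(en)$, and the rest of the proof is unchanged.

Let $\hat a_j=a_j(\hat X)$. By~\eqref{eq:R} and~\eqref{eq:nu}, there is a deterministic set $\mathcal J$ of at least $J/2$ scales such that
\begin{equation}
\label{eq:good}
\E'S_{\hat a_j}^2\le2C_4\,g_j\ell/J\le C\nu_j^2\qquad(j\in\mathcal J).
\end{equation}

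\medskip
\noindent{$\bullet$ \bf Step 3.} Posterior information after selection.
Let $\mathcal G$ be the $\sigma$-field generated by the labeled data, the other inputs of the procedure, and $\hat X$. Because $\PP_X$ is fixed, $E\in\mathcal G$, and the law of $u$ given $\mathcal G$ is its posterior given the labeled data. The logarithmic derivative of the posterior density in the coordinate $a=(j,z)$ is
\[
T_a=S_a-\nu_j\tan u_a .
\]
This density vanishes to order $\nu_j\ge4$ at $u_a=\pm\pi/2$. We may therefore integrate by parts without boundary terms, and obtain
\begin{align}
\E\left[(\hat f-f_u)(\hat X)\,T_a\;\middle|\;\mathcal G\right]&=\phi_a(\hat X),\label{eq:ibp1}\\
\E\left[T_aT_b\;\middle|\;\mathcal G\right]&=G_{ab}+\one_{\{a=b\}}\left(\nu_j+I_a/\nu_j\right),\label{eq:ibp2}
\end{align}
where $I_a=\E[\nu_j^2\tan^2u_a\,|\,\mathcal G]$ is finite. Since $\nu_j\tan u_a=S_a-T_a$, Equation~\eqref{eq:ibp2} implies
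\[
I_a\le2\,\E[S_a^2\,|\,\mathcal G]+2\left(G_{aa}+\nu_j+I_a/\nu_j\right).
\]
As $\nu_j\ge4$, this gives $I_a\le4(\E[S_a^2\,|\,\mathcal G]+G_{aa}+\nu_j)$.
The indices $\hat a_j$ are $\mathcal G$-measurable, so all these relations hold with $a=\hat a_j$. By~\eqref{eq:nu}, \eqref{eq:gram} and~\eqref{eq:good},
\begin{equation}
\label{eq:I}
\E'I_{\hat a_j}\le C\nu_j^2\qquad(j\in\mathcal J).
\end{equation}

\medskip
\noindent{$\bullet$ \bf Step 4.} Conclusion.
Let
\[
T=\sum_{j\in\mathcal J}\frac{A_j}{\nu_j}\,T_{\hat a_j},\qquad H=\sum_{j\in\mathcal J}\frac{A_j^2}{\nu_j}.
\]
By~\eqref{eq:ibp1}, $\E[(\hat f-f_u)(\hat X)\,T\,|\,\mathcal G]\ge H/2$. By~\eqref{eq:ibp2}, \eqref{eq:gram}, \eqref{eq:I} and~\eqref{eq:nu},
\[
\E'T^2\le C\sum_{j\in\mathcal J}\frac{A_j^2}{\nu_j^2}\,(g_j+\nu_j)\le CH .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:nu} now give
\[
\E'\left[(\hat f-f_u)^2(\hat X)\right]\ge cH\ge c\,\kappa\sqrt{\frac{J}{n\ell}}\ \sum_{j\in\mathcal J}h_j^{\beta-d/2}.
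\]
The right-hand side is of order $n^{-2\beta/(2\beta+d)}\ell^{-d/(2\beta+d)}$ if $d<2\beta$, and $(n\ell)^{-2\beta/(2\beta+d)}$ if $d>2\beta$. If $d=2\beta$, it is of order $\kappa J^{3/2}(n\ell)^{-1/2}$, with $J\asymp\log(e\ell)$. In each case this is the order of $\underline\psi_n(\varepsilon)$. We conclude by~\eqref{eq:reduce} and $\PP(E)\ge1/4$. \qed

\section{Proof for the plug-in predictor: Proposition~\ref{prop:plugin}}
\label{app:plugin}

Let $p=1-\varepsilon$ and $\rho=C_1(k/n)^{1/d}$. By Lemma~\ref{lem:design}, with probability tending to one, the $k$ nearest neighbors of every $x\in\CC$ lie within $\rho$ of $x$, and every set $I(x)=\{i:\|X_i-x\|\le2\rho\}$ has at most $Ck$ elements. Fix such a design.

Both $\hat f(x)$ and $\bar\sigma^2(x,\zeta)$ depend only on the labels indexed by $I(x)$. Adding a constant to these labels shifts $\hat f(x)$ by that constant and leaves $\bar\sigma^2(x,\zeta)$ unchanged.
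Their average with weights proportional to $\sigma^{-2}(X_i)$ is Gaussian with variance at least $c/k$, and is independent of their differences. Conditioning on the differences, we get, for all $\delta>0$,
\begin{equation}
\label{eq:anti}
\PP\left(|\hat f(x)-f^*(x)|\le\delta/\sqrt k\;\middle|\;\bar\sigma^2(x,\zeta)\right)\le C_5\delta .
\end{equation}

If $2p\ge1$, let $t=\infty$. Otherwise choose $t$, depending only on the design, such that $\mathcal S=\{(x,\zeta):\bar\sigma^2(x,\zeta)\le t\}$ has expected measure $2p$ under the law of $(X,\zeta)$. This is possible because of the perturbation by $\zeta$. Scores at distance more than $4\rho$ use disjoint labels, so the measure of $\mathcal S$ has variance $O(\rho^d)\to0$.
By the Dvoretzky--Kiefer--Wolfowitz inequality, the measure of the acceptance set of $\hat\Gamma_\varepsilon$ tends to $p$ in probability. The two sets are sublevel sets of the same function, so they are nested. Hence, with probability tending to one, the acceptance set is contained in $\mathcal S$ and has measure at least $p/2$.

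By~\eqref{eq:anti}, the part of $\mathcal S$ where $|\hat f-f^*|\le\delta/\sqrt k$ has expected measure at most $2pC_5\delta$. Therefore
\[
\E\left[\LL(\hat\Gamma_\varepsilon)\right]\ge\frac{\delta^2}{k}\left(1-4C_5\delta-o(1)\right),
\]
and we take $\delta=1/(8C_5)$. \qed

\section{Technical tools}
\label{app:tools}

\begin{lemma}
\label{lem:design}
Under Assumption~\ref{ass:dens}, there are constants $C_1,C_2$ such that the following hold.
\begin{enumerate}
\item If $1\le k\le cn$, then with probability at least $1-Cne^{-k/4}$, every ball centered in $\CC$ of radius $C_1(k/n)^{1/d}$ contains at least $k$ design points.
\item If $0<h\le1$, then with probability at least $1-Ch^{-d}e^{-cnh^d}$, every axis-parallel cube of side $2h$ contains at most $C_2nh^d$ design points.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $C_1$ so that balls centered in $\CC$ of radius $t=\frac12C_1(k/n)^{1/d}\le r_0$ have mass at least $2k/n$. By Chernoff's bound, such a ball contains fewer than $k$ points with probability at most $e^{-k/4}$. A union bound over a maximal $t$-separated subset of $\CC$, which has at most $Cn$ elements, proves the first claim.

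For the second, $\CC$ meets at most $Ch^{-d}$ half-open cells of the grid of mesh $h$. Each contains more than $2\mu_{\max}nh^d$ points with probability at most $e^{-\mu_{\max}nh^d/3}$. A cube of side $2h$ meets at most $3^d$ cells.
\end{proof}

The last tool is an explicit form of Bentkus's Berry--Esseen bound for convex sets.
\begin{lemma}[Theorem~1.1 in~\cite{Raic}]
\label{lem:BE}
Let $\chi_1,\chi_2,\dots$ be independent centered random vectors in $\mathbb R^D$ whose covariances sum to the identity. For every measurable convex set $A$,
\[
\Big|\PP\Big(\sum_i\chi_i\in A\Big)-\mathcal N(0,I)(A)\Big|\le(42D^{1/4}+16)\sum_i\E\|\chi_i\|^3 .
\]
\end{lemma}

\end{document}
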